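# On the superlinear convergence of descent algorithms with a fixed angle test, steepest descent included

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A fixed lower bound $r$ for the cosine between the search direction and the negative gradient is generally held to destroy superlinear convergence on ill-conditioned problems. We show that it need not do so for any $r\le 1$, if the function is uniformly convex on $\mathbb R^n$ with a bounded, Lipschitz continuous hessian. For $r<1$, the DFP and BFGS formulas and their convex combinations, used with a suitable shift and with backtracking, converge globally and Q-superlinearly. For $r=1$, we give step lengths with which steepest descent itself decreases the function at every step and converges, from every starting point, with any prescribed Q-order in $(1,\varphi^{1/n})$, where $\varphi$ is the golden ratio. These step lengths need an upper bound for the hessian, and one gradient and at most two function values per iteration. If hessians are evaluated too, every order in $(1,2^{1/n})$ is attained. No deterministic choice of steepest descent steps that eventually evaluates the function and its first two derivatives only at the iterates can guarantee an order above $2^{1/n}$. All superlinear rates are asymptotic.

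KEY WORDS & PHRASES: *Angle test, steepest descent, variable metric methods, order of convergence.*

## 1. INTRODUCTION

We consider the minimization of a twice differentiable function $F\colon\mathbb R^n\to\mathbb R$ with gradient $g$ and hessian $G$. Throughout, we assume that there are constants $0<m\le M$ and $L$ with

$$(1.1)\qquad m\|u\|^2\le u^TG(x)u\le M\|u\|^2,\qquad \|G(x)-G(x')\|\le L\|x-x'\|$$

for all $x,x',u$. A descent algorithm forms $x_{k+1}=x_k+\delta_k$, where $\delta_k=\alpha_kd_k$ and $\alpha_k>0$. A classical safeguard is the *angle test*

$$(1.2)\qquad -g_k^Td_k\ge r\,\|g_k\|\,\|d_k\|,$$

where $g_k=g(x_k)$ and $r\in(0,1]$ is fixed. We combine it with the Armijo condition

$$(1.3)\qquad F(x_k)-F(x_{k+1})\ge-\nu\, g_k^T\delta_k,\qquad 0<\nu<\tfrac12 .$$

BUS [5] enforces (1.2) in a variable metric algorithm by adding a multiple of the identity to the approximate inverse hessian. He obtains linear convergence whatever the updating formula. His theorem on superlinear convergence, however, requires $r\le m/(3M)$, and he applies it to particular formulas only for quadratic $F$. In his experiments $r=0.1$ already does harm.

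Some restriction on $r$ appears inevitable. By DENNIS & MORÉ [9], Q-superlinear convergence forces the step to approach the Newton step, whose cosine with $-g_k$ can be as small as $2\sqrt{mM}/(m+M)$. For this reason angle tests are advised against (NOCEDAL & WRIGHT [18], section 3.2), and the standard theory of the BFGS method does without them (BYRD, NOCEDAL & YUAN [6]).

The extreme case $r=1$ is steepest descent. With exact line searches it is in general only linearly convergent (AKAIKE [2]). More is known for other step lengths on quadratics. Those of BARZILAI & BORWEIN [4] are R-superlinear in two variables; see DAI & FLETCHER [8] for related rules. The reciprocals of the eigenvalues give finite termination. FLETCHER [11] estimates these eigenvalues from recent gradients, and CURTIS & GUO [7] prove R-linear convergence of that method. For general convex functions, recent work improves the dimension-free bounds, which are linear or sublinear (ALTSCHULER & PARRILO [3], JEONG & HONG [13], and [20]). We know of no earlier rule that makes steepest descent Q-superlinearly convergent under (1.1) for $n\ge2$.

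Our purpose is to remove the restriction on $r$ altogether. The Newton direction fails (1.2) only for some gradients. If the gradient is an eigenvector of the hessian, the Newton direction *is* the steepest descent direction. An algorithm that misses the minimum on purpose, by somewhat more than the error of its model, controls the direction of its next gradient. It can therefore keep the gradients close to eigenvectors.

Section 2 contains preliminaries. In sections 3 and 4 we use this idea to obtain Q-superlinear convergence of shifted DFP and BFGS algorithms for every $r<1$, without knowledge of $m$, $M$ or $L$. Section 5 contains the main result. If $M$ is known, steepest descent attains every Q-order in $(1,\varphi^{1/n})$, $\varphi=(1+\sqrt5)/2$, with one gradient per iteration. With hessians it attains every Q-order in $(1,2^{1/n})$. By comparison, the BFGS method with exact line searches can have Q-order one (LIU, LI & WEN [14]). In section 6 we show that $2^{1/n}$ cannot be exceeded by deterministic rules that eventually evaluate only at the iterates.

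## 2. PRELIMINARY RESULTS

Let $\bar x$ be the minimizer. Write
$$\bar G=G(\bar x)=\sum_{i=1}^p\lambda_iP_i,$$
with distinct eigenvalues $\lambda_1<\dots<\lambda_p$ and orthogonal eigenprojections $P_i$. Multiple eigenvalues are allowed, so $p\le n$.

We put $e_k=\|g_k\|$ and $\hat v=v/\|v\|$. An algorithm stops if $g_k=0$; in sections 2 to 5 we consider runs that do not stop. The positive constants $c,C$, and those implied by $O$, may depend on $F$, the starting data and the parameters, but not on the iteration. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$.

From (1.1) we have the standard inequalities

$$(2.1)\qquad m\|x_k-\bar x\|\le e_k\le M\|x_k-\bar x\|,\qquad \frac{e_k^2}{2M}\le F(x_k)-F(\bar x)\le\frac{e_k^2}{2m}.$$

Thus convergence is Q-superlinear if $e_{k+1}/e_k\to0$, and has exact Q-order $\rho>1$ if $e_k\to0$ and $e_{k+1}\asymp e_k^\rho$. With $G_k=\int_0^1G(x_k+t\delta_k)\,dt$ we also have

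$$(2.2)\qquad \gamma_k:=g_{k+1}-g_k=G_k\delta_k,\qquad \|G_{k+1}-G_k\|\le L(\|\delta_k\|+\|\delta_{k+1}\|).$$

LEMMA 2.1. *Let (1.2) and (1.3) hold for all $k$. Then*

$$(2.3)\qquad \sum_k\|\delta_k\|<\infty,\qquad \|\delta_k\|\le 2e_k/m,\qquad e_l\le (M/m)^{1/2}e_k\quad(l\ge k).$$

*If moreover $\|\delta_k\|\ge ae_k$ for all $k$, with $a>0$, then every step multiplies $F(x_k)-F(\bar x)$ by at most $1-2\nu ram$.*

PROOF. (Compare ABSIL, MAHONY & ANDREWS [1].) With $f_k=F(x_k)-F(\bar x)$,
$$2\sqrt{f_k}\,\bigl(\sqrt{f_k}-\sqrt{f_{k+1}}\bigr)\ge f_k-f_{k+1}\ge\nu re_k\|\delta_k\|\ge\nu r\sqrt{2mf_k}\,\|\delta_k\|.$$
This gives the first assertion by summation, and the last by (2.1). The second follows from $0\ge f_{k+1}-f_k\ge-e_k\|\delta_k\|+\frac m2\|\delta_k\|^2$. The third follows from $f_l\le f_k$ and (2.1). □

The safeguard of [5] does need a restriction on $r$, even when the metric is exact.

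EXAMPLE 2.2. Let $F$ be quadratic with $G=\operatorname{diag}(\kappa,1)$, and let $H_0=G^{-1}$. The DFP and BFGS formulas leave this matrix unchanged. Write $r=2t/(1+t^2)$ with $0<t<1$. Suppose that $\kappa t^2>1$, and take $g_0=(1,t)^T$.

The slope of $(\lambda I+H_0)g_0$ decreases from $\kappa t$ to $t$ as $\lambda$ runs from $0$ to $\infty$. Equality holds in (1.2) at slope $1/t$. Hence the Newton direction is rejected, and the direction of [5] is a positive multiple of $-(t,1)^T$. An exact line search, which [5] permits, gives
$$g_1=\frac{\kappa t^2-1}{\kappa t^2+1}\,(-1,t)^T .$$
By symmetry this repeats forever, so the convergence is only linear.

## 3. A CLASS OF SHIFTED VARIABLE METRIC ALGORITHMS

Let $U$ be an updating formula that preserves symmetry and positive definiteness and gives $H_{k+1}\gamma_k=\delta_k$. We write $B_k=H_k^{-1}$. As in MARQUARDT [15], we shift the approximate hessian and not its inverse. A shift of square root size also occurs in the regularized Newton method of MISHCHENKO [16]. The new element is (3.1), which ties the shift to the turn between consecutive steps.

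**Algorithm V(U)**

V0. (initialisation) Choose $x_0$, a symmetric positive definite $H_0$, and $r\in(0,1)$.

V1. (search direction) Set $d_0=-g_0$. For $k\ge1$ put $d(\mu)=-(B_k+\mu I)^{-1}g_k$. Let $\mu_k$ be the first of the numbers $2^j\|\delta_{k-1}\|^{1/2}$, $j=0,1,\dots$, for which $d(\mu)$ satisfies (1.2) and

$$(3.1)\qquad \|\hat d(\mu)-\hat\delta_{k-1}\|\le\mu^2 .$$

Set $d_k=d(\mu_k)$.

V2. (line search) Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.

V3. (new metric) Set $H_{k+1}=H_k+U(H_k,\delta_k,\gamma_k)$.

The cosine between $d(\mu)$ and $-g_k$ is at least $\mu/(\|B_k\|+\mu)$. Hence both tests in V1 hold as soon as

$$(3.2)\qquad \mu\ge\max\bigl(\sqrt2,\ r\|B_k\|/(1-r)\bigr),$$

and the algorithm is well defined.

THEOREM 3.1. *Let $F$ satisfy (1.1) and let $r\in(0,1)$ be arbitrary. Suppose that in V(U) the matrices $H_k$ and $B_k$ are bounded and that*

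$$(3.3)\qquad q_k:=\|(B_k-G_k)\hat\delta_k\|\to0 .$$

*Then $x_k\to\bar x$ Q-superlinearly, $\alpha_k=1$ for large $k$, and the angle between $d_k$ and $-g_k$ tends to zero.*

PROOF. By (3.2) and (2.3) the $\mu_k$ are bounded, so $\|d_k\|\asymp e_k$. Condition (1.3) holds whenever $\alpha\|d_k\|\le re_k/M$. Therefore $\|\delta_k\|\asymp e_k$, and lemma 2.1 gives $x_k\to\bar x$ and $G_k\to\bar G$.

By (3.3),
$$-g_k^Td_k=d_k^T(B_k+\mu_kI)d_k\ge(1-o(1))\,d_k^T\bar Gd_k .$$
Since $\nu<\frac12$, Taylor's theorem shows that $\alpha_k=1$ for large $k$. With $u_k=\hat\delta_k$ we then have

$$(3.4)\qquad g_{k+1}=-\|\delta_k\|\,\bigl(\mu_ku_k+(B_k-G_k)u_k\bigr).$$

We first show that the term $\mu_ku_k$ dominates in (3.4). Since $B_ku_{k-1}=G_{k-1}u_{k-1}$,
$$(B_k-G_k)u_k=(B_k-G_{k-1})(u_k-u_{k-1})+(G_{k-1}-G_k)u_k .$$
Moreover $\|\delta_k\|\le C\|\delta_{k-1}\|\le C\mu_k^2$. So (3.1) and (2.2) give $q_k\le C\mu_k^2$, whence $q_k/\mu_k\le(Cq_k)^{1/2}\to0$. It follows that

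$$(3.5)\qquad -\hat g_{k+1}=u_k+o(1).$$

On the other hand, $-g_{k+1}$ is a positive multiple of
$$(B_{k+1}+\mu_{k+1}I)u_{k+1}=(\bar G+\mu_{k+1}I)u_{k+1}+o(1).$$
Thus the directions perform a perturbed inverse iteration:

$$(3.6)\qquad u_{k+1}=\hat v_k+o(1),\qquad v_k=(\bar G+\mu_{k+1}I)^{-1}u_k .$$

Put $R_k=u_k^T\bar Gu_k$ and $\omega_k=\|\bar Gu_k-R_ku_k\|$. With $t_i=\|P_iu_k\|^2$ and $a_i=(\lambda_i+\mu_{k+1})^{-2}$,
$$R_k-\hat v_k^T\bar G\hat v_k=\frac{\sum_{i<j}t_it_j(\lambda_j-\lambda_i)(a_i-a_j)}{\sum_it_ia_i}\ge c\sum_{i<j}t_it_j(\lambda_j-\lambda_i)^2=c\,\omega_k^2 .$$
Hence

$$(3.7)\qquad R_{k+1}\le R_k-c\,\omega_k^2+o(1).$$

Suppose that $R_k$ does not converge. Then there is a number $t$, not an eigenvalue of $\bar G$, such that $R_k\le t<R_{k+1}$ for infinitely many $k$. Along these $k$, (3.7) forces $R_k\to t$ and $\omega_k\to0$, which makes $t$ an eigenvalue. So $R_k$ has a limit $\lambda$, and (3.7) gives $\omega_k\to0$.

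Consequently $B_ku_{k-1}=G_{k-1}u_{k-1}=\lambda u_{k-1}+o(1)$. Together with (3.5) and the boundedness of $H_k$, this yields
$$\hat d(\mu)=u_{k-1}+o(1)=-\hat g_k+o(1)$$
at iteration $k$, uniformly for $\mu\ge0$ in bounded sets. This proves the assertion about the angle.

Finally, fix $\varepsilon>0$. For large $k$ both tests in V1 hold on the whole interval $[\varepsilon,2\varepsilon]$, and this interval contains a trial value. Hence $\mu_k\to0$. By (3.4), $e_{k+1}\le(\mu_k+q_k)\|\delta_k\|=o(e_k)$. □

## 4. THE DFP AND BFGS FORMULAS

We now take $U=\theta_kU^D+(1-\theta_k)U^F$ with arbitrary $\theta_k\in[0,1]$, where

$$(4.1)\qquad U^D=\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma},\qquad U^F=\Bigl(1+\frac{\gamma^TH\gamma}{\delta^T\gamma}\Bigr)\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\delta^T+\delta\gamma^TH}{\delta^T\gamma}.$$

The next lemma is essentially known ([9], GRIEWANK & TOINT [12]). We include a short trace argument in the manner of RITTER [19].

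LEMMA 4.1. *If $\sum\|\delta_k\|<\infty$, then these formulas keep $H_k$ and $B_k$ positive definite and bounded, and $\sum q_k^2<\infty$.*

PROOF. Put $K=G_k^{1/2}H_kG_k^{1/2}$ and $K^*=G_k^{1/2}H_{k+1}G_k^{1/2}$. Let $z$ be the unit vector along $G_k^{1/2}\delta_k=G_k^{-1/2}\gamma_k$. In an orthonormal basis beginning with $z$, the update reads
$$K=\begin{pmatrix}a&v^T\\ v&Z\end{pmatrix},\qquad K^*=\begin{pmatrix}1&0\\0&Z-\theta_kvv^T/a\end{pmatrix}.$$
The lower diagonal block of $K^{-1}$ is $(Z-vv^T/a)^{-1}$. Hence $K^*$ is positive definite, and
$$\operatorname{tr}\bigl(K^*+(K^*)^{-1}\bigr)\le\operatorname{tr}(K+K^{-1})-\Delta_k,$$
where
$$\Delta_k=z^T(K+K^{-1}-2I)z=\|K^{1/2}(K^{-1}-I)z\|^2 .$$

Let $\psi_k=\operatorname{tr}(G_kH_k+G_k^{-1}B_k)$ and $\varepsilon_k=L(\|\delta_k\|+\|\delta_{k+1}\|)/m$. By (2.2), each of $G_k$ and $G_{k+1}$ is at most $1+\varepsilon_k$ times the other. So
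$$\psi_{k+1}\le(1+\varepsilon_k)(\psi_k-\Delta_k).$$
As $\sum\varepsilon_k<\infty$, the $\psi_k$ are bounded and $\sum\Delta_k<\infty$. Thus $H_k$ and $B_k$ are bounded, and then $\Delta_k\ge cq_k^2$. □

Lemma 2.1, lemma 4.1 and theorem 3.1 together give the following result.

THEOREM 4.2. *Let $F$ satisfy (1.1). For every $r\in(0,1)$, every $x_0$, every symmetric positive definite $H_0$ and all $\theta_k\in[0,1]$, algorithm V(U) converges Q-superlinearly to $\bar x$.*

## 5. SUPERLINEAR CONVERGENCE OF STEEPEST DESCENT

For $r=1$ we have $d_k=-g_k$, and only the step length is free. A step length close to $1/\lambda_i$ nearly cancels the component $P_ig_k$ and multiplies the other components by constants. Such a step is superlinear if $P_ig_k$ is much larger than the other components.

We therefore arrange the components in a queue of widely separated sizes. Each step sends the largest component to the end of the queue. It must not be cancelled more thoroughly than that, for its size would then be decided by the nonlinear terms, and two components might reach the front together.

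Step lengths from estimated eigenvalues, taken in decreasing order to obtain descent, are due to FLETCHER [11]. A symmetric least squares estimate is used for the same purpose by FERRANDI & HOCHSTENBACH [10]. The queue and the deliberately incomplete cancellation are what we add.

Choose $\rho>1$ and $\vartheta\in(0,1)$ with
$$b_0:=\rho^{\,n+\vartheta}<2 .$$
Such a $\vartheta$ exists whenever $\rho<2^{1/n}$. Put $T(s)=\exp(-\rho^s)$, so that $T(s+1)=T(s)^\rho$. If $e_k<1$, define the real number $s_k$ by $e_k=T(s_k)$.

**Algorithm S**

Each iteration sets $x_{k+1}=x_k-\alpha_kg_k$. A *plain* step has $\alpha_k=1/(2M)$.

S0. (initialisation) Choose $x_0$, and let $\Sigma$ be the empty set. Whenever $k<n$ or $e_k\ge1$, take a plain step. Otherwise perform S1 to S3.

S1. (choice of an eigenvalue) Let $B_k$ be a symmetric matrix that minimizes

$$(5.1)\qquad \sum_{l<k}\|B\delta_l-\gamma_l\|^2/\|\delta_l\|^4 .$$

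Take an orthonormal basis of eigenvectors of $B_k$. Among its members $w$ with $|w^Tg_k|\ge e_k/k$, choose one whose eigenvalue $\beta$ is largest. Such members exist because $k\ge n$.

S2. (choice of a level) Let $s$ be the least integer $\ge s_k+\vartheta$ that is not among the $n-1$ largest members of $\Sigma$. Put $\tau_k=T(s)/e_k$.

S3. (step length) Test whether

$$(5.2)\qquad k^2e_l^2\le\min\bigl(e_k,\ \tau_k|w^Tg_l|\bigr)\quad\text{for some } l\le k-n .$$

If this holds, if $\beta>0$, and if $\alpha=(1-\tau_k)/\beta$ is at least $1/(2M)$ and satisfies (1.3), then set $\alpha_k=\alpha$ and add $s$ to $\Sigma$. We call this a *cancelling* step. Otherwise take a plain step.

**Algorithm S′** is obtained by taking $B_k=G(x_k)$ in S1 and omitting the test (5.2).

In both algorithms every step satisfies (1.3), and $1/(2M)\le\alpha_k\le2/m$. By lemma 2.1 the convergence is at least linear. In particular, any power of $k$ times any positive power of $e_k$ tends to zero; we use this without further comment. Since $s_k+\vartheta\le s<s_k+\vartheta+n$,

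$$(5.3)\qquad e_k^{\,b_0}\le T(s)\le e_k^{\,\rho^\vartheta}.$$

Furthermore, $g_{k+1}=(I-\alpha_k\bar G)g_k+O(e_k^2)$. Hence, for $h\ge l$ with $h-l$ bounded,

$$(5.4)\qquad g_h=\pi_{l,h}(\bar G)g_l+O(e_l^2),\qquad \pi_{l,h}(t)=\prod_{l\le j<h}(1-\alpha_jt).$$

We write $z_k^i=\|P_ig_k\|$. An eigenvector of $B_k$ *belongs to* $i$ if $\lambda_i$ is the eigenvalue of $\bar G$ nearest to its own eigenvalue, ties going to the smaller index. The first lemma requires no linear independence of the steps.

LEMMA 5.1. *In algorithm S, let $w$ be any unit eigenvector of $B_k$, with eigenvalue $\beta$, belonging to $i$. For $l\le k$ put $\eta_l=k^{1/2}e_{\min(l,k-n)}^2$. Then*

$$(5.5)\qquad w^TP_jg_l=O(\eta_l)\quad(j\ne i),\qquad (\beta-\lambda_i)\,w^Tg_l=O\bigl((1+|\beta|)\eta_l\bigr).$$

*If $l\le k-n$ and $k-l$ is bounded, then also*

$$(5.6)\qquad w^Tg_k=\pi_{l,k}(\lambda_i)\,w^Tg_l+O(\eta_l).$$

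PROOF. For $B=\bar G$ each term of (5.1) is $O(1)$. So the minimum is $O(k)$, and
$$(B_k-\bar G)g_h=O(k^{1/2}e_h^2)\qquad(h<k).$$

Let $l_0=\min(l,k-n)$. The polynomials $\pi_{l_0,h}$, $l_0\le h<l_0+n$, have degrees $0,\dots,n-1$. Their coefficients are bounded, and their leading coefficients are bounded away from zero. Each $P_j$ is a fixed polynomial in $\bar G$ of degree less than $n$. Hence, by (5.4), $P_jg_{l_0}$ equals a combination of $g_{l_0},\dots,g_{l_0+n-1}$ with bounded coefficients, up to $O(e_{l_0}^2)$. Since $l-l_0\le n$, the same is true of $P_jg_l$.

Multiplying this representation by $w^T(B_k-\bar G)=w^T(\beta I-\bar G)$, we find
$$(\beta-\lambda_j)\,w^TP_jg_l=O\bigl((1+|\beta|)\eta_l\bigr)\qquad\text{for all } j .$$
For $j\ne i$ we have $|\beta-\lambda_j|\ge c(1+|\beta|)$, which gives the first estimate in (5.5). So $w^Tg_l=w^TP_ig_l+O(\eta_l)$, and the case $j=i$ gives the second. Finally, (5.6) follows from (5.4) and the first estimate. □

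LEMMA 5.2. *Let $k$ be sufficiently large, and let the vector chosen in S1 belong to $i$. In algorithm S, assume also (5.2). Then step $k$ is a cancelling step, and*

$$(5.7)\qquad z_k^i\ge\frac{e_k}{2k},\qquad 1-\alpha_k\lambda_i=(1+o(1))\tau_k,\qquad z_{k+1}^i=(1+o(1))\,\tau_kz_k^i .$$

PROOF. We first show that

$$(5.8)\qquad \beta=\lambda_i+o(\tau_k),\qquad v^TP_jg_k=o(e_k/k)$$

for every $j$ and every basis vector $v$ not belonging to $j$.

In algorithm S, take $l$ from (5.2). Then $\eta_k=O(k^{1/2}e_l^2)=O(k^{-3/2}e_k)$. Also, (5.5) gives $|\beta-\lambda_i|\le C(1+|\beta|)k^{-3/2}\tau_k$. Hence $\beta$ is bounded, and (5.8) follows.

In algorithm S′ we have $\|B_k-\bar G\|=O(e_k)$. So $\beta-\lambda_i=O(e_k)$ and $P_jv=O(e_k)$. This implies (5.8), because $\tau_k\ge e_k^{b_0-1}$.

From (5.8) we get $z_k^i\ge|w^Tg_k|-o(e_k/k)\ge e_k/(2k)$. For the trial value $\alpha=(1-\tau_k)/\beta$ we get $1-\alpha\lambda_i=(1+o(1))\tau_k$. As $\tau_k\to0$, we have $\beta>0$ and $\alpha\ge1/(2M)$.

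Now let $j>i$. A basis vector $v$ belonging to $j$ has an eigenvalue larger than $\beta$, so $|v^Tg_k|<e_k/k$ by S1. Together with (5.8), this shows that all coordinates of $P_jg_k$ in the basis are $O(e_k/k)$. Therefore $g_k^T\bar Gg_k\le(\lambda_i+o(1))e_k^2$, and
$$F(x_k)-F(x_k-\alpha g_k)=\alpha e_k^2-\tfrac12\alpha^2g_k^T\bar Gg_k+O(e_k^3)\ge\bigl(\tfrac12-o(1)\bigr)\alpha e_k^2 .$$
So (1.3) holds and $\alpha$ is accepted.

The last relation in (5.7) follows from (5.4), since $\tau_kz_k^i\ge e_k^{b_0}/(2k)$ is large compared with $e_k^2$. □

In the situation of lemma 5.2 we say that step $k$ *cancels* $i$. We fix a number $b$ with $b_0<b<2$.

LEMMA 5.3. *There is an integer $N$ with the following property. If $k$ is sufficiently large and $z_k^i\ge e_k^b$, then some step $l$ with $k\le l<k+N$ cancels $i$. For the first such $l$, we have $z_h^i\asymp z_k^i$ for $k\le h\le l$.*

PROOF. We first show that, late in the run, any $n+1$ consecutive steps include a cancelling step. For S′ this follows from lemma 5.2. For S, suppose that steps $k-n,\dots,k-1$ are plain. A plain step at most halves the norm of the gradient, so $e_{k-n}\le2^ne_k$. By (5.6), $|w^Tg_{k-n}|\ge ce_k/k$, and so $\tau_k|w^Tg_{k-n}|\ge ce_k^{b_0}/k$. Thus (5.2) holds with $l=k-n$, and step $k$ is a cancelling step.

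Among the $(n+1)^2$ steps beginning with a large $k$, two steps $l<l'$ therefore cancel the same index $j$. By (5.7), (5.4) and (5.3),
$$e_{l'}\le2l'z_{l'}^j\le Ck\,(z_{l+1}^j+e_l^2)\le Ck\,e_k^{\,\rho^\vartheta}.$$
Hence $e_{k+(n+1)^2}\le e_k^{\,\rho^{\vartheta/2}}$ for large $k$. Repeating this, we find $N$ such that $e_{k+N}\le e_k^3$ for large $k$.

A late step $h$ that does not cancel $i$ is either plain or has $\alpha_h=1/\lambda_j+o(1)$ with $j\ne i$. In both cases $|1-\alpha_h\lambda_i|\asymp1$. Since $b<2$, (5.4) shows that $z_h^i\asymp z_k^i$ as long as $h\le k+N$ and $i$ has not been cancelled. This cannot last until $h=k+N$, because $z_{k+N}^i\le e_k^3$. □

The next lemma states that the queue forms by itself.

LEMMA 5.4. *There are an integer $p_0$, $1\le p_0\le n$, and integers $j_k$ such that the following holds for all large $k$.*

(a) *$e_k\asymp T(j_k)$, and S2 chooses $s=j_k+p_0$.*

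(b) *$z_k^i=O(e_k^\rho)$ for every index $i$ but one, which we call the leader.*

(c) *A plain step gives $j_{k+1}=j_k$. A cancelling step cancels the leader and gives $j_{k+1}=j_k+1$.*

(d) *The leader was last cancelled at a step $k^-$ with $k-N\le k^-<k$ and $j_{k^-}=j_k-p_0$.*

PROOF. Call $i$ *active* if it is cancelled infinitely often, and let $p_0$ be the number of active indices. By lemma 5.3, every other index satisfies $z_k^i<e_k^b$ for large $k$. In particular $p_0\ge1$.

For active $i$, let the *level* $\sigma_k(i)$ be the integer $s$ used at the last cancellation of $i$ before step $k$. If a late step $l$ cancels $i$ using the integer $s$, then (5.7) gives
$$T(s)/(3l)\le z_{l+1}^i\le2T(s).$$
By (5.3) and (2.3), $z_{l+1}^i\ge e_{l+1}^b$. So lemma 5.3 applies: $i$ is cancelled again within $N$ steps, and for large $k$

$$(5.9)\qquad c\,T(\sigma_k(i))/k\le z_k^i\le C\,T(\sigma_k(i)).$$

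Let $j_k$ be the least of the levels. Then $cT(j_k)/k\le e_k\le CT(j_k)$, so $s_k=j_k+o(1)$. Since $0<\vartheta<1$, the integers $\ge s_k+\vartheta$ are exactly those exceeding $j_k$.

If $\sigma_k(i)>j_k$, then $z_k^i\le C(ke_k)^\rho<e_k/(2k)$, so step $k$ does not cancel $i$. Thus a level is given up only when it is the least one, and it is replaced by a larger one. Hence $j_k$ is eventually nondecreasing. It tends to infinity, so it passes the finitely many integers put into $\Sigma$ early in the run.

From then on, the members of $\Sigma$ exceeding $j_k$ are exactly the current levels exceeding $j_k$. There are at most $n-1$ of these. So S2 chooses *the least integer above $j_k$ that is not a current level*.

Once every active index has been cancelled under this rule, the levels are distinct. They also have no gaps. Indeed, let $t$ be an integer with $j_k<t<\sigma_k(i)$. Then $t$ was a level when $\sigma_k(i)$ was assigned, and it cannot have been given up since. The levels are therefore
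$$j_k,\ j_k+1,\ \dots,\ j_k+p_0-1,$$
and $s=j_k+p_0$. Define the leader as the index with level $j_k$. Then (c) holds, and so does (d) after every active index has been cancelled once more.

The leader $i$ satisfies $z_k^i=(1+o(1))e_k$. By (5.7), its cancellation gives $z_{k+1}^i=(1+o(1))T(s)$. Hence the factor $1/k$ in (5.9) can eventually be dropped. This proves (a), and also (b), because $b>\rho$. □

THEOREM 5.5. *Let $F$ satisfy (1.1), with $M$ known, and let $x_0$ be arbitrary. Use algorithm S with $1<\rho<\varphi^{1/n}$, or algorithm S′ with $1<\rho<2^{1/n}$. Then every step is a steepest descent step satisfying (1.3), and it multiplies $F(x_k)-F(\bar x)$ by at most $1-\nu m/M$. Unless the algorithm stops at $\bar x$, all late steps are cancelling steps and*
$$\|x_{k+1}-\bar x\|\asymp\|x_k-\bar x\|^{\rho}.$$

PROOF. The linear bound is lemma 2.1 with $r=1$ and $a=1/(2M)$. If all late steps are cancelling steps, then lemma 5.4 gives $e_{k+1}\asymp T(j_k+1)\asymp e_k^\rho$. For S′ this is the case by lemma 5.2. For S it remains to verify (5.2) for every large $k$.

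Put $\Lambda=\rho^n$ and $y=\rho^{p_0}$, so that $1<y\le\Lambda<\varphi$. Take $l=\min(k^-,k-n)$. By lemma 5.4, $k-l$ is bounded and $j_l\ge j_k-n$. Hence

$$(5.10)\qquad e_l^2=O\bigl(e_k^{2/\Lambda}\bigr),\qquad \tau_k\asymp e_k^{\,y-1},\qquad \tau_{k^-}\asymp e_k^{\,1-1/y}.$$

As $\Lambda<2$, we have $k^2e_l^2\le e_k$, and both $\eta_l$ and $\eta_k$ are $o(e_k/k)$.

The chosen vector satisfies $|w^Tg_k|\ge e_k/k$. By (5.5) and lemma 5.4(b), it must belong to the leader $i$. The product $\pi_{l,k}(\lambda_i)$ contains the factor $1-\alpha_{k^-}\lambda_i$, so it is $O(\tau_{k^-})$. Now (5.6) gives
$$|w^Tg_l|\ge\frac{c\,e_k}{k\,\tau_{k^-}},\qquad\text{and so}\qquad \tau_k|w^Tg_l|\ge\frac ck\,e_k^{\,y+1/y-1}.$$
Finally, $\Lambda<\varphi$ means $\Lambda-1<1/\Lambda$. Therefore
$$y+1/y-1\le\Lambda+1/\Lambda-1<2/\Lambda .$$
Comparison with (5.10) shows that (5.2) holds for large $k$. □

## 6. AN UPPER BOUND FOR THE ORDER

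In this section an *algorithm* is any deterministic rule that starts at a given $y_0$, chooses $y_{k+1}$ from the values of $F$, $g$ and $G$ at $y_0,\dots,y_k$, and stops exactly when $g(y_k)=0$. Trial points of a line search count among the $y_k$. In theorem 5.5 the $y_k$ are, from some index on, just the iterates. We now write $e_k=\|g(y_k)\|$. The proof adapts the function to the algorithm, in the style of NEMIROVSKY & YUDIN [17].

THEOREM 6.1. *Let $\rho>2^{1/n}$. For every algorithm there is an $F$ satisfying (1.1) on which it does not stop and at least one of the following fails:*

(i) *$y_k\to\bar x$;*

(ii) *$y_{k+1}-y_k$ is a multiple of $g(y_k)$ for all large $k$;*

(iii) *$e_{k+1}=O(e_k^\rho)$.*

PROOF. Fix $\rho_1$ with $2^{1/n}<\rho_1<\rho$. Call an index $k$ with $e_k>0$ *good* if $y_{k+1}-y_k$ is a multiple of $g(y_k)$ and $e_{k+1}\le e_k^{\rho_1}$. Otherwise call it *bad*.

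We consider the functions
$$F(x)=\tfrac12x^T\operatorname{diag}(1,\dots,n)\,x+h(x),\qquad \|h\|_{C^3}\le\tfrac14 ,$$
where the norm is the sum of the supremum norms of the derivatives of orders $0$ to $3$. These functions satisfy (1.1). The eigenvalues of their hessians lie in $[\frac34,n+\frac14]$ and are at least $\frac12$ apart. We may assume that on each of them the algorithm stops or converges to $\bar x$, since otherwise we are done. It suffices to construct one on which there are infinitely many bad indices. In this proof, implied constants depend only on $n$.

Fix a smooth function $\chi$, equal to $1$ near $0$ and supported in the open unit ball. A *perturbation at $y$* is the addition of
$$v^T(x-y)\,\chi\bigl((x-y)/R\bigr),\qquad R\le1 .$$
It adds $v$ to $g(y)$, leaves $G(y)$ unchanged, and has $C^3$ norm $O(\|v\|/R^2)$. We always take $y$ to be a point of the run and $R$ no larger than its distance to the earlier points. The run up to $y$ is then unchanged.

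Suppose that $e_0,\dots,e_K$ are nonzero, and let $\varepsilon>0$ be small. We claim that at most three perturbations at later points, each of norm at most $\varepsilon$, produce a bad index $l>K$ with $e_0,\dots,e_{l+1}$ nonzero. The theorem follows from this claim. Start with $h=0$ and $K=-1$, and apply the claim repeatedly, replacing $K$ by $l+1$, with values of $\varepsilon$ whose sum is at most $1/12$. The limit function has infinitely many bad indices.

To prove the claim, let $e^*>0$ be small in terms of $\varepsilon$, $\rho_1$ and $n$. We first obtain an index $k>K$ with
$$0<e_k\le e^*,\qquad e_k\le e_j\quad(j<k).$$
If the run is infinite, such an index exists. If it stops at $y_k$, a sufficiently small perturbation at $y_k$ produces one.

If $k$ is bad, take $l=k$. If $k$ is good, then $e_{k+1}\le e_k/2$. So $y_{k+1}$ has distance at least $R=e_k/(2n+2)$ from all earlier points. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A=G(y_{k+1})$, with eigenvalues $a_1,\dots,a_n$. Perturb at $y_{k+1}$ with
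$$v=\xi e_k^2\sum_i\pm v_i,$$
the signs being those of $v_i^Tg(y_{k+1})$. Here $\xi>0$ depends only on $\varepsilon$ and $n$, and is so small that the perturbation has norm at most $\varepsilon$. For the new function,

$$(6.1)\qquad |v_i^Tg(y_{k+1})|\ge\xi e_k^2,\qquad i=1,\dots,n .$$

Suppose that the new run has no bad index among $k,\dots,k+n-1$. Let $k'=k+n$, or let $k'$ be the index at which the run stops if that is smaller. Then $e_{k+1}\le e_k^{\rho_1}$ and $e_{k'}\le e_k^{\rho_1^n}$. For $k<j<k'$ we have $y_{j+1}=y_j-\alpha_jg(y_j)$, where $|\alpha_j|\le3$ because $e_{j+1}\le e_j$. Hence
$$g(y_{j+1})=(I-\alpha_jA)\,g(y_j)+O(e_{k+1}^2).$$

Put $c_0=1/(4n+5)$. By the separation of the $a_i$, each $j$ admits at most one $i$ with $|1-\alpha_ja_i|<c_0$. There are at most $n-1$ values of $j$. So some $i$ has $|1-\alpha_ja_i|\ge c_0$ for all of them, and (6.1) gives
$$c_0^{\,n-1}\xi e_k^2\le e_{k'}+O(e_{k+1}^2)\le e_k^{\rho_1^n}+O\bigl(e_k^{2\rho_1}\bigr).$$
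Both exponents on the right exceed $2$, so this is impossible for small $e^*$. Thus there is a bad index $l\ge k$.

It remains to make $e_{l+1}$ nonzero. If $e_{l+1}=0$, then $l$ is bad because its step is not along the gradient. A small perturbation at $y_{l+1}$ makes $e_{l+1}$ nonzero and leaves $l$ bad. This proves the claim. □

## 7. DISCUSSION

In [5] the angle test provides convergence and the updating formula provides speed, but the two remain coupled through the bound on $r$. Theorems 3.1 and 4.2 remove this coupling, at the price of a different shift and line search. Theorem 5.5 shows that the metric need not enter the search direction at all. Together with theorem 6.1, it identifies $2^{1/n}$ as the supremum of the Q-orders that deterministic steepest descent can guarantee under (1.1) from second order information at the iterates.

We used (1.3) in place of the slope condition of [5]. That condition holds for all large $k$ in our algorithms, since
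$$|g_{k+1}^T\delta_k|/|g_k^T\delta_k|\le e_{k+1}/(re_k)\to0 .$$
In algorithms S and S′ the step length even differs from the exact one by at most $e_{k+1}/(me_k)$. So the linear convergence found in [2] does not survive suitable vanishing relative changes of the exact step.

The superlinear rates are asymptotic and assume exact arithmetic. In section 5 their onset depends on the gaps between the distinct eigenvalues of $\bar G$, and each iteration requires an eigenvalue decomposition. We report no numerical experiments and do not claim that algorithm S competes with the BFGS method in practice.

For rules that use only function values and gradients, we have placed the supremum of the attainable orders between $\varphi^{1/n}$ and $2^{1/n}$. It is thus $1+\Theta(1/n)$, but we have not determined its exact value.
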